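\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CSR}{\ensuremath{\mathsf{ConStR}}}
\newcommand{\Agt}{\mathrm{Agt}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\ext}[1]{\|#1\|}
\newcommand{\gu}{\vartriangleright}

\title{Bisimulations for Conditional Local Strategic Reasoning:\\
Expressive Completeness and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goranko and Ju extended Coalition Logic with operators for cooperative, proactive and reactive conditional ability. They defined bisimulations for the resulting logic \CSR\ and stated the Hennessy--Milner property for finite game models. We show that this statement fails for each operator as soon as there are two agents, and we replace it with two expressive completeness theorems. For any fixed number of agents, \CSR\ is exactly the fragment of first-order logic, with quantifiers over states and actions, that is invariant under a modified notion of bisimulation. A polyadic extension of \CSR\ is exactly the fragment invariant under the original notion. Both results hold over all models and over finite models.

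We then classify the fragments given by sets of operators. With the proactive operator and at least two agents, or the reactive operator and at least three, no first-order definition of bisimulation yields both invariance and the Hennessy--Milner property on finite models, and logical equivalence on explicitly given finite models is coNP-complete. In all other cases such a definition exists and equivalence is in P. Finally, with at least two agents, the characterisation of \CSR\ does not lift to monadic second-order logic and monotone fixed points.
\end{abstract}

\section{Introduction}

Alice and Bob have lunch together. On Monday, Alice can book a table either in the canteen or in the caf\'e, and Bob's wishes have no effect. On Tuesday she has a third option: to leave the choice to Bob. Can an observer tell the two days apart by describing what each of them can achieve, given what the other is determined to achieve?

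This is an instance of a general question: which differences between multi-agent systems does conditional strategic reasoning detect? The usual answer to such a question is a notion of bisimulation. We find the notion that fits, determine which of its invariant first-order properties can be expressed, and show that in most cases it cannot have the familiar back-and-forth form.

\paragraph{Related work and motivation.}
The logic \CSR\ of Goranko and Ju \cite{GJ} adds three conditional operators to Coalition Logic \cite{Pauly}. Its central semantic results are that formulae are invariant under certain nested back-and-forth relations, and that logical equivalence on a finite model is such a relation \cite[Propositions 5.2 and 5.3]{GJ}. The second is the Hennessy--Milner property, for which a proof sketch is given. Later work on \CSR\ by Li and Ju \cite{LJ} concerns axiomatisation. Bisimulations for neighbouring logics appear in \cite{GE,EG}.

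For basic modal logic, van Benthem \cite{vB} proved that every bisimulation-invariant first-order property is modally definable, and Rosen \cite{Rosen} proved this over finite models. Janin and Walukiewicz \cite{JW} obtained the analogue for monadic second-order logic (MSO) and the $\mu$-calculus.

The closest general results are coalgebraic. The bisimulations we use for \CSR\ are an instance of the $\Lambda$-bisimulations of Gor\'{\i}n and Schr\"oder \cite{GS}, and their invariance and Hennessy--Milner property follow the general pattern of \cite{GS,Sch}; see also \cite{BC} for conditional modalities. The van Benthem--Rosen theorem of \cite{SPL} concerns a first-order language that reaches the transitions only through modalities, whereas ours quantifies over actions. Our proof adapts Otto's locality method \cite{Otto}. A sufficient condition for coalgebraic Janin--Walukiewicz theorems is given in \cite{ESV}.

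\paragraph{Our contributions.}
The number $n$ of agents is fixed throughout.
\begin{enumerate}
\item For $n\ge2$, the Hennessy--Milner property stated in \cite{GJ} is false for each operator (Proposition~\ref{prop:false}). The invariance result of \cite{GJ} is unaffected.
\item We give two repairs, one changing the bisimulation and one extending the language. Each has the Hennessy--Milner property on image-finite models, and each is expressively complete for first-order logic, over all and over finite models (Theorem~\ref{thm:vb}).
\item We determine, for every set of operators and every $n$, whether \emph{some} first-order definition of bisimulation makes both statements of \cite{GJ} true. The same dividing line separates polynomial-time from coNP-complete equivalence checking on finite models. It also decides whether our Hennessy--Milner property for \CSR\ extends to $\omega$-saturated models (Theorem~\ref{thm:dich}).
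\item For $n\ge2$, we give an MSO property that is invariant under our bisimulations for \CSR\ but is not definable by monotone fixed points, even on finite models (Theorem~\ref{thm:mso}).
\end{enumerate}

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:first} gives the counterexample. Section~\ref{sec:bis} contains the positive results, Section~\ref{sec:dich} the dichotomy, and Section~\ref{sec:mso} the result on MSO. Section~\ref{sec:end} lists some further questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Game models.}
Let $\Agt=\{1,\dots,n\}$ with $n\ge1$, and let $\Pi$ be a countably infinite set of atoms. A \textbf{game} over a set $S$ gives each agent a non-empty set of actions and each action profile an outcome in $S$. A \textbf{game model} consists of a non-empty set $S$ of states, a game over $S$ at each state, and a valuation of the atoms. The outcomes of the game at $s$ are the \textbf{successors} of $s$. For a joint action $\sigma$ of a coalition at $s$, we write $\Out[s,\sigma]$ for the non-empty set of outcomes of the profiles extending $\sigma$.

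A model is \textbf{finite} if it has finitely many states and actions, and \textbf{image-finite} if each state has finitely many successors. A state is \textbf{absorbing} if it has just one profile, leading back to it. A \textbf{dummy} is an agent with one action at each state.

Below, $A$ and $B$ are disjoint coalitions, $\sigma$ ranges over the available joint actions of $A$, $\tau$ over those of $B$, and $\sigma\tau$ is their combination. In \cite{GJ} the coalitions may overlap, but replacing $B$ by $B\setminus A$ changes neither the operators nor the bisimulations defined there.

\paragraph{The logic \CSR.}
Let $\ext\phi$ be the set of states where $\phi$ is true. At a state $s$, write $\sigma\gu\phi$ (``$\sigma$ guarantees $\phi$'') for $\Out[s,\sigma]\subseteq\ext\phi$. The logic adds to propositional logic the cooperative, proactive and reactive operators, with these truth conditions:
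\begin{align*}
\langle A\rangle_c(\phi;\langle B\rangle\psi):&\quad \exists\sigma\,\exists\tau\,(\sigma\gu\phi\ \wedge\ \sigma\tau\gu\psi),\\
[A]_\alpha(\phi;\langle B\rangle\psi):&\quad \exists\tau\,\forall\sigma\,(\sigma\gu\phi\ \to\ \sigma\tau\gu\psi),\\
[A]_\beta(\phi;\langle B\rangle\psi):&\quad \forall\sigma\,\exists\tau\,(\sigma\gu\phi\ \to\ \sigma\tau\gu\psi).
\end{align*}
Throughout, $\Ops$ is a non-empty subset of $\{c,\alpha,\beta\}$. The fragment with these operators is $\CSR_\Ops$, and $s\equiv_\Ops t$ means that $s$ and $t$ satisfy the same formulae of it.

\paragraph{The bisimulations of Goranko and Ju.}
We work inside one model, and compare states of two models in their disjoint union. A relation \textbf{respects atoms} if related states satisfy the same atoms. The symmetric closure of a bisimulation in the sense of \cite{GJ} is again one, so we only consider symmetric relations $R$, for which the Forth conditions suffice. Let $R[Y]$ be the image of $Y$ under $R$, and write $X\preceq Y$ for $X\subseteq R[Y]$.

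\begin{definition}[{\cite[Definition 5.1]{GJ}}]
A \textbf{nested $\Ops$-bisimulation} is a symmetric relation $R$ that respects atoms and satisfies $(\mathrm N_o)$ for all $(s,t)\in R$, all $o\in\Ops$ and all $A,B$. Unprimed actions are taken at $s$ and primed ones at $t$.
\begin{align*}
(\mathrm N_c)\quad&\forall\sigma\exists\sigma'\,\big(\Out[t,\sigma']\preceq\Out[s,\sigma]\ \wedge\ \forall\tau\exists\tau'\ \Out[t,\sigma'\tau']\preceq\Out[s,\sigma\tau]\big),\\
(\mathrm N_\alpha)\quad&\forall\tau\exists\tau'\forall\sigma'\exists\sigma\,\big(\Out[s,\sigma]\preceq\Out[t,\sigma']\ \wedge\ \Out[t,\sigma'\tau']\preceq\Out[s,\sigma\tau]\big),\\
(\mathrm N_\beta)\quad&\forall\sigma\exists\sigma'\,\big(\Out[t,\sigma']\preceq\Out[s,\sigma]\ \wedge\ \forall\tau'\exists\tau\ \Out[s,\sigma\tau]\preceq\Out[t,\sigma'\tau']\big).
\end{align*}
\end{definition}

\paragraph{The first-order language.}
We view a game model as a relational structure whose elements are its states and actions. It has unary predicates for the states, for each agent's actions and for the atoms. It also has a transition relation, which holds of $(s,a_1,\dots,a_n,u)$ when $(a_1,\dots,a_n)$ is a profile at $s$ with outcome $u$. Equality is allowed, and an action may be available at several states. In a formula $\varphi(x)$, the free variable ranges over states.

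\section{Conditional operators and nested bisimulations: a first comparison}\label{sec:first}

\subsection{The operators as conditions on sets of states}

For $X,Y\subseteq S$, consider the following \textbf{basic conditions} on the game at $s$:
\begin{align*}
\lambda^c_{A,B}(X,Y):&\quad\exists\sigma\,\exists\tau\,(\Out[s,\sigma]\subseteq X\ \wedge\ \Out[s,\sigma\tau]\subseteq Y),\\
\lambda^\alpha_{A,B}(X,Y):&\quad\forall\tau\,\exists\sigma\,(\Out[s,\sigma]\subseteq X\ \wedge\ \Out[s,\sigma\tau]\cap Y\ne\emptyset),\\
\lambda^\beta_{A,B}(X,Y):&\quad\exists\sigma\,\forall\tau\,(\Out[s,\sigma]\subseteq X\ \wedge\ \Out[s,\sigma\tau]\cap Y\ne\emptyset).
\end{align*}
Those with superscript in $\Ops$ are the \textbf{$\Ops$-conditions}. The cooperative operator expresses $\lambda^c_{A,B}(\ext\phi,\ext\psi)$. For $o=\alpha,\beta$, the operator $o$ expresses the negation of $\lambda^o_{A,B}(\ext\phi,\ext{\neg\psi})$.

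Each basic condition is monotone in $X$ and $Y$, and depends only on which successors they contain. It is unchanged when dummies are removed from $A$ and $B$. Hence our examples with two or three agents extend to larger $n$ by adding dummies.

\subsection{The case of two agents}

Let $n=2$ and $\{i,j\}=\{1,2\}$. We call the actions of agent 1 \emph{rows} and those of agent 2 \emph{columns}. Let $E_i(X,Y)$ say that the outcome set of some action of $i$ is included in $X$ and meets $Y$. Let $D_i=\lambda^\alpha_{i,j}$. Thus $D_1(X,Y)$ says that every column has an entry in $Y$ on some row lying entirely in $X$.

\begin{lemma}\label{lem:two}
For $n=2$, every basic condition other than $D_1,D_2$ is a Boolean combination of $E_1,E_2$ applied to Boolean combinations of $X,Y$. Also, $E_i=\lambda^c_{i,j}=\lambda^\beta_{i,\emptyset}$.
\end{lemma}

\begin{proof}
Put $F_iX=E_i(X,X)$, $\lozenge X=E_1(S,X)$ and $\square X=\neg\lozenge(S\setminus X)$. Unfolding the definitions gives the following table.
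\[
\begin{array}{c|c|c|c}
A,\ B&\lambda^c&\lambda^\alpha&\lambda^\beta\\\hline
\emptyset,\ \emptyset&\square(X\cap Y)&\square X\wedge\lozenge Y&\square X\wedge\lozenge Y\\
\emptyset,\ i&\square X\wedge F_iY&\square X\wedge\neg F_i(S\setminus Y)&\square X\wedge\neg F_i(S\setminus Y)\\
\emptyset,\ \Agt&\square X\wedge\lozenge Y&\square(X\cap Y)&\square(X\cap Y)\\
i,\ \emptyset&F_i(X\cap Y)&E_i(X,Y)&E_i(X,Y)\\
i,\ j&E_i(X,Y)&D_i(X,Y)&F_i(X\cap Y)\\
\Agt,\ \emptyset&\lozenge(X\cap Y)&\lozenge(X\cap Y)&\lozenge(X\cap Y)
\end{array}
\]
Both claims can be read off from it.
\end{proof}

\subsection{A counterexample}

\begin{proposition}\label{prop:false}
Let $n\ge2$. There is a finite model with four states, two of which satisfy the same \CSR-formulae but are not related by a nested $\Ops$-bisimulation for any $\Ops$.
\end{proposition}

\begin{proof}
We formalise the lunch scenario. Let $u,v$ be absorbing, let $p$ be true only at $u$, and let all other atoms be false. The games at $s$ and $t$ are
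\[
s:\ \begin{pmatrix}u&u\\v&v\end{pmatrix}\qquad\qquad
t:\ \begin{pmatrix}u&u\\v&v\\u&v\end{pmatrix}.
\]
For $X,Y\subseteq\{u,v\}$, the following hold at both states. Each of $E_1(X,Y)$ and $D_1(X,Y)$ says that $X\cap Y\ne\emptyset$. The condition $E_2(X,Y)$ says that $X=\{u,v\}$ and $Y\neq\emptyset$, and $D_2(X,Y)$ says that $X=Y=\{u,v\}$. By Lemma~\ref{lem:two}, $s$ and $t$ satisfy the same basic conditions, and hence the same formulae.

Now let $A=\{1\}$ and consider the third row at $t$. Apply $(\mathrm N_c)$ to $(t,s)$ with $B=\{2\}$, or $(\mathrm N_\alpha)$ to $(s,t)$ with $B=\emptyset$, or $(\mathrm N_\beta)$ to $(t,s)$ with $B=\emptyset$. Each demands a row at $s$ with one outcome satisfying $p$ and another satisfying $\neg p$. There is no such row.
\end{proof}

The sketch in \cite{GJ} transfers a conjunction of modal formulae from one state to the other. Different conjuncts may have different witnessing actions, whereas a nested bisimulation needs one action that serves them all.

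\section{Bisimulations and expressive completeness}\label{sec:bis}

\subsection{Two ways to match logic and bisimulation}

The first repair keeps the language and lets the matching actions depend on the goals.

\begin{definition}[cf.\ \cite{GS}]
A \textbf{set-based $\Ops$-bisimulation} is a symmetric relation $R$ that respects atoms and satisfies the following for all $(s,t)\in R$, $o\in\Ops$, $A,B$, and $X,Y\subseteq S$:
\[
(\mathrm S_o)\qquad\text{if $\lambda^o_{A,B}(X,Y)$ holds at $s$, then $\lambda^o_{A,B}(R[X],R[Y])$ holds at $t$.}
\]
\end{definition}

Monotonicity has three immediate consequences. First, these relations are closed under unions and reflexive-transitive closure, so there is a largest one, and it is an equivalence relation. Second, an equivalence relation respecting atoms is a set-based $\Ops$-bisimulation iff related states agree on all $\Ops$-conditions whose arguments are unions of classes. Third, $(\mathrm S_c)$ for all $X,Y$ amounts to the first-order condition
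\begin{equation}\label{eq:c}
\forall\sigma\forall\tau\,\exists\sigma'\exists\tau'\,\big(\Out[t,\sigma']\preceq\Out[s,\sigma]\ \wedge\ \Out[t,\sigma'\tau']\preceq\Out[s,\sigma\tau]\big).
\end{equation}

The second repair keeps the nested bisimulations and lets one action serve several goals.

\begin{definition}
The logic $\CSR^+_\Ops$ adds to propositional logic the operators $o^+$, for $o\in\Ops$, with the following truth conditions. Here $\Psi,\Psi_1,\dots,\Psi_k$ are finite, possibly empty, sets of formulae.
\begin{align*}
c^+_{A,B}(\phi;\Psi):&\quad\textstyle\exists\sigma\,\big(\sigma\gu\phi\ \wedge\ \bigwedge_{\psi\in\Psi}\exists\tau\ \sigma\tau\gu\psi\big),\\
\alpha^+_{A,B}\big((\phi_1;\Psi_1),\dots,(\phi_k;\Psi_k)\big):&\quad\textstyle\exists\tau\,\forall\sigma\,\bigwedge_{i\le k}\big(\sigma\gu\phi_i\ \to\ \bigvee_{\psi\in\Psi_i}\sigma\tau\gu\psi\big),\\
\beta^+_{A,B}(\phi;\Psi):&\quad\textstyle\forall\sigma\,\big(\sigma\gu\phi\ \to\ \bigvee_{\psi\in\Psi}\exists\tau\ \sigma\tau\gu\psi\big).
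\end{align*}
\end{definition}

The original operators are the instances with one $\phi$ and one $\psi$. For $B=\Agt\setminus A$, the operator $c^+$ is the socially friendly operator of \cite{GE}. In Proposition~\ref{prop:false}, the formula $c^+_{1,2}(\top;\{p,\neg p\})$ separates $t$ from $s$.

In the rest of this section, $\Lang$ is either $\CSR_\Ops$ or $\CSR^+_\Ops$. An \textbf{$\Lang$-bisimulation} is a set-based $\Ops$-bisimulation in the first case and a nested one in the second. Each $\Lang$-formula has a first-order translation, obtained by writing out its truth condition.

\subsection{Invariance and the Hennessy--Milner property}

\begin{proposition}[Invariance]\label{prop:inv}
States related by an $\Lang$-bisimulation satisfy the same $\Lang$-formulae.
\end{proposition}

\begin{proof}
By induction on formulae, where only the modal steps need attention. Let $sRt$. By symmetry it suffices to transfer either truth or falsity from $s$ to $t$. The truth sets of the arguments and their complements are closed under $R$, so for $\CSR_\Ops$ the step is immediate from $(\mathrm S_o)$. For $\CSR^+_\Ops$ we use that $X\preceq Y\subseteq\ext\phi$ implies $X\subseteq\ext\phi$ for each argument $\phi$.

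\textbf{(Case $c^+$)} If $\sigma$ is a witness at $s$, the action $\sigma'$ given by $(\mathrm N_c)$ guarantees $\phi$. If $\sigma\tau\gu\psi$, then $\sigma'\tau'\gu\psi$ for the matching $\tau'$. So $\sigma'$ is a witness at $t$.

\textbf{(Case $\alpha^+$)} Let $\tau$ be a witness at $s$, and take $\tau'$ from $(\mathrm N_\alpha)$. If $\sigma'\gu\phi_i$, the matching $\sigma$ guarantees $\phi_i$. Hence $\sigma\tau\gu\psi$ for some $\psi\in\Psi_i$, and then $\sigma'\tau'\gu\psi$.

\textbf{(Case $\beta^+$)} Let $\sigma$ refute the formula at $s$. The action $\sigma'$ given by $(\mathrm N_\beta)$ guarantees $\phi$. If $\sigma'\tau'\gu\psi$ with $\psi\in\Psi$, then $\sigma\tau\gu\psi$ for the matching $\tau$, which is impossible. So $\sigma'$ refutes the formula at $t$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $R$ be an equivalence relation, and let $U$ consist of the successors of $s$ and those of $t$. Suppose that for each $X\subseteq U$ an $\Lang$-formula $\chi_X$ is given with $\ext{\chi_X}\cap U=R[X]\cap U$, and that there are finitely many distinct $\chi_X$. Suppose also that $s$ and $t$ agree on every formula obtained by applying one operator of $\Lang$ to formulae $\chi_X$ and their negations. Then $(s,t)$ satisfies, with respect to $R$, the conditions $(\mathrm S_o)$, respectively $(\mathrm N_o)$, for $o\in\Ops$.
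\end{lemma}

\begin{proof}
For $(\mathrm S_o)$ we may assume $X,Y\subseteq U$. If $\lambda^o_{A,B}(X,Y)$ holds at $s$, then so does $\lambda^o_{A,B}(\ext{\chi_X},\ext{\chi_Y})$. This transfers to $t$, where it amounts to $\lambda^o_{A,B}(R[X],R[Y])$.

For $(\mathrm N_o)$, note that an action at $s$ or $t$ guarantees $\chi_X$ iff its outcome set is $\preceq X$.

\textbf{(Case $c^+$)} Given $\sigma$, let $\Psi$ consist of all $\chi_{\Out[s,\sigma\tau]}$. Then $c^+_{A,B}(\chi_{\Out[s,\sigma]};\Psi)$ holds at $s$, hence at $t$. A witness at $t$ is the required $\sigma'$.

\textbf{(Case $\alpha^+$)} Given $\tau$, put $\Psi_X=\{\chi_{\Out[s,\sigma\tau]}:\sigma\gu\chi_X\}$, and apply $\alpha^+_{A,B}$ to the finitely many pairs $(\chi_X;\Psi_X)$. The result holds at $s$, so it has a witness $\tau'$ at $t$. Given $\sigma'$, the pair for $X=\Out[t,\sigma']$ yields $\sigma$ with $\sigma\gu\chi_X$ and $\sigma'\tau'\gu\chi_{\Out[s,\sigma\tau]}$, as required.

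\textbf{(Case $\beta^+$)} Given $\sigma$, let $\Psi$ consist of those $\chi_Y$ that no $\sigma\tau$ guarantees. Then $\beta^+_{A,B}(\chi_{\Out[s,\sigma]};\Psi)$ fails at $s$, so some $\sigma'$ refutes it at $t$. In particular, $\Out[t,\sigma']\preceq\Out[s,\sigma]$. Given $\tau'$, let $Y=\Out[t,\sigma'\tau']$. Since $\sigma'\tau'\gu\chi_Y$, we have $\chi_Y\notin\Psi$. So $\Out[s,\sigma\tau]\preceq Y$ for some $\tau$.
\end{proof}

\begin{proposition}[Hennessy--Milner property]\label{prop:hm}
In an image-finite model, $\Lang$-equivalence is an $\Lang$-bisimulation.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} to equivalent states $s,t$, with $R$ being $\Lang$-equivalence. The set $U$ is finite. For $u\in U$, let $\chi_u$ be a conjunction of formulae true at $u$, with one conjunct false at each inequivalent member of $U$. Put $\chi_X=\bigvee_{u\in X}\chi_u$.
\end{proof}

\subsection{Expressive completeness}

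Two elements of a relational structure are \emph{adjacent} if they occur together in a tuple of some relation. The \emph{$r$-neighbourhood} of an element is the substructure induced on the elements at distance at most $r$ from it, with that element distinguished. We use the following consequence of Gaifman's theorem \cite{Gaifman}: for every first-order $\varphi(x)$ there is $r$ such that, in any structure, elements with isomorphic $r$-neighbourhoods agree on $\varphi$.

\begin{theorem}[Expressive completeness]\label{thm:vb}
Let $\mathcal K$ be the class of all game models or the class of finite ones. A first-order formula $\varphi(x)$ is invariant under $\Lang$-bisimulations within and between models in $\mathcal K$ iff it is equivalent over $\mathcal K$ to an $\Lang$-formula.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:inv}. For the other, let $\varphi$ be invariant, let $\Pi_0$ be its set of atoms, and take $r$ as above. Write $\equiv^k$ for agreement on the $\Lang$-formulae over $\Pi_0$ of modal depth at most $k$. By induction on $k$, there are finitely many such formulae up to equivalence, so every union of $\equiv^k$-classes is defined by one of them. It thus suffices to show that $\varphi$ agrees on any states $s\equiv^r t$ of models in $\mathcal K$.

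Call a map $f$ between models a \emph{morphism} if $u$ and $f(u)$ always satisfy the same atoms, and the game at $f(u)$ arises from that at $u$ by renaming actions and applying $f$ to outcomes. Matching each action with its renamed copy shows that the symmetric closure of the graph of $f$ is a bisimulation of both kinds. So morphisms between models in $\mathcal K$ preserve the truth value of $\varphi$. Passing to the disjoint union, we may assume that $s,t$ lie in one model $\M\in\mathcal K$. We may also make all atoms outside $\Pi_0$ false.

Define a model $\mathcal N$ with states $(u,i,\varepsilon)$, where $u\in S$, $0\le i\le r+1$ and $\varepsilon\in\{0,1\}$. Each state has its own private actions. We call $i$ the \emph{level} of the state and of these actions.
\begin{itemize}
\item The states $(u,r+1,1)$ are absorbing and satisfy no atoms.
\item Every other state $(u,i,\varepsilon)$ has the atoms of $u$ and a copy of the game at $u$, with each outcome $v$ replaced by $(v,\min(i+1,r+1),\varepsilon)$.
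\end{itemize}
Then $\mathcal N\in\mathcal K$. Its part with $\varepsilon=0$ has morphisms to $\mathcal N$ (inclusion) and to $\M$ (projection). So $\varphi$ has the same value at $u$ and at $(u,0,0)$.

A transition tuple consists of a state, some of its private actions, and a state on the same or the next level. Hence the $r$-neighbourhood of $(u,0,\varepsilon)$ lies on the levels up to $r$. It is determined by the atoms on these levels and by the tuples starting there, and these are alike for both values of $\varepsilon$. By the choice of $r$, the formula $\varphi$ has the same value at $(u,0,0)$ and at $(u,0,1)$.

It remains to relate $(s,0,1)$ to $(t,0,1)$. Let $R$ relate $(u,i,1)$ and $(v,i,1)$ whenever $i=r+1$, or $i\le r$ and $u\equiv^{r-i}v$. This relation is symmetric and respects atoms. For $i<r$, the bisimulation conditions follow from Lemma~\ref{lem:step} applied to $\equiv^{r-i-1}$ in $\M$. For $i\ge r$, all successors involved are related to each other. Then $(\mathrm N_o)$ holds because outcome sets are non-empty. Also $(\mathrm S_o)$ holds, because a basic condition fails if one argument contains no successor, and holds if both contain all successors. So $R$ is an $\Lang$-bisimulation, and $\varphi$ agrees on $s$ and $t$.
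\end{proof}

\section{A dichotomy for the fragments of \CSR}\label{sec:dich}

Set-based bisimulations quantify over sets of states. For the cooperative operator this is avoided by \eqref{eq:c}, which just reorders the quantifiers of $(\mathrm N_c)$. We now determine when any correction of this kind is possible.

\begin{definition}
Let $\Theta$ be a first-order sentence in the language of game models with an extra binary relation symbol on states. It \textbf{captures} $\equiv_\Ops$ if, in every finite model,
\begin{enumerate}
\item[(a)] every relation that respects atoms and satisfies $\Theta$ is included in $\equiv_\Ops$, and
\item[(b)] the relation $\equiv_\Ops$ satisfies $\Theta$.
\end{enumerate}
The pair $(\Ops,n)$ is \textbf{hard} if $\alpha\in\Ops$ and $n\ge2$, or if $\beta\in\Ops$ and $n\ge3$. Otherwise it is \textbf{tame}.
\end{definition}

Clauses (a) and (b) are invariance and the Hennessy--Milner property, with the definition of bisimulation left open. The \textbf{equivalence problem} for $(\Ops,n)$ asks whether $s\equiv_\Ops t$ in a finite model, given by its full outcome tables and a finite list of true atoms for each state.

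\begin{theorem}[Dichotomy]\label{thm:dich}
If $(\Ops,n)$ is tame, then:
\begin{enumerate}
\item some first-order sentence captures $\equiv_\Ops$;
\item the equivalence problem is in $\mathrm P$;
\item $\equiv_\Ops$ is a set-based $\Ops$-bisimulation in every $\omega$-saturated model.
\end{enumerate}
If $(\Ops,n)$ is hard, then statements 1 and 3 are false, and the equivalence problem is $\mathrm{coNP}$-complete.
\end{theorem}

The failure of statement 1 needs no complexity-theoretic assumption. The failure of statement 3 shows that the classical proof of van Benthem's theorem, through saturated models, does not carry over to Theorem~\ref{thm:vb}.

\subsection{The tame cases}

\begin{proof}[Proof of Theorem~\ref{thm:dich} for tame pairs]
Either $\Ops=\{c\}$, or $n=2$ and $\alpha\notin\Ops$, or $n=1$. For $n\le2$, the $c$-conditions and $\beta$-conditions are interdefinable by Lemma~\ref{lem:two}, using a dummy if $n=1$. For $n=1$ we also have $\lambda^\alpha=\lambda^\beta$, since $A$ or $B$ is empty. So $\Ops$ and $\{c\}$ give the same logical equivalence, and the same equivalence relations are set-based bisimulations for both. We may therefore assume $\Ops=\{c\}$.

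1. Let $\Theta$ say that the relation is symmetric and that all its pairs satisfy \eqref{eq:c} for all $A,B$. Apply Propositions~\ref{prop:inv} and~\ref{prop:hm}.

2. Start with agreement on atoms, and repeatedly delete a pair violating \eqref{eq:c} together with its converse. This computes the largest bisimulation in polynomial time.

3. Let $s\equiv_\Ops t$ in an $\omega$-saturated model, and fix $\sigma,\tau$ at $s$. Consider the following requirements on $\sigma',\tau'$ at $t$: the action $\sigma'$ guarantees every formula that $\sigma$ guarantees, and $\sigma'\tau'$ guarantees every formula that $\sigma\tau$ guarantees. Any finitely many can be met, by transferring one cooperative formula from $s$ to $t$. By saturation, some $\sigma',\tau'$ meet them all.

Let $u'\in\Out[t,\sigma']$. Each formula true at $u'$ is true somewhere in $\Out[s,\sigma]$, since otherwise $\sigma$, and hence $\sigma'$, would guarantee its negation. By saturation, some member of $\Out[s,\sigma]$ is equivalent to $u'$. The same argument applies to $\sigma\tau$ and $\sigma'\tau'$, giving \eqref{eq:c}.
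\end{proof}

\subsection{Encoding satisfiability in two games}

Let $\Gamma$ be a list of non-empty propositional clauses over at least two variables, containing the clause $\{v,\neg v\}$ for every variable $v$. Satisfiability of such lists is NP-complete. Let $L$ be the set of literals and $\bar l$ the complement of $l$. A satisfying assignment is a set $T\subseteq L$ that meets every clause and contains no complementary pair.

\begin{lemma}\label{lem:red}
Let $(\Ops,n)$ be hard. From $\Gamma$ one can compute in polynomial time a finite model $\M_\Gamma$ with states $s,t$, all other states being absorbing, such that $s$ and $t$ agree on all $\Ops$-conditions iff $\Gamma$ is unsatisfiable.
\end{lemma}

\begin{proof}
\textbf{(Case $\alpha\in\Ops$)} We use two agents and add dummies. There are absorbing states $l$ and $l^*$ for each $l\in L$. For $T\subseteq L$ put $T^*=\{l^*:l\in T\}$. At both $s$ and $t$ the rows are the literals. The columns are as follows.
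\begin{itemize}
\item Each variable $v$ has a column, whose entry in row $l$ is $\bar l$ if $l\in\{v,\neg v\}$, and $l$ otherwise.
\item Each clause $C$ has a column, whose entry in row $l$ is $l^*$ if $l\in C$, and $l$ otherwise.
\item At $t$ only, there is a column $\mathrm{id}$, whose entry in row $l$ is $l$.
\end{itemize}
At both states, row $l$ has outcome set $\{l,\bar l,l^*\}$. The column $\mathrm{id}$ has outcome set $L$, as does every variable column. So $s$ and $t$ agree on $E_1$ and $E_2$. They also agree on $D_2$: if $\mathrm{id}$ is a witness for row $l$, then so is the column of any variable not occurring in $l$. By Lemma~\ref{lem:two}, only $D_1$ can separate them.

Suppose that $D_1(X,Y)$ separates them. Then every column at $s$ has a witnessing row, and $\mathrm{id}$ has none. Let $T$ be the set of rows lying entirely in $X$. Since $\mathrm{id}$ has no witness, $T\cap Y=\emptyset$. So a witnessing row $l\in T$ for any other column has an entry different from $l$ there. For a clause $C$, this gives $l\in T\cap C$. For a variable $v$, it gives $l\in T\cap\{v,\neg v\}$ with $\bar l\in Y$, so that $\bar l\notin T$. Thus $T$ is a satisfying assignment.

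Conversely, given a satisfying assignment $T$, put
\begin{equation}\label{eq:wa}
X=L\cup T^*,\qquad Y=(L\setminus T)\cup L^*.
\end{equation}
The rows lying in $X$ are those in $T$. The true literal of $v$ witnesses the column of $v$, and a true literal in $C$ witnesses the column of $C$. No row witnesses $\mathrm{id}$. So $D_1(X,Y)$ holds at $s$ and fails at $t$.

\medskip
\textbf{(Case $\alpha\notin\Ops$)} Now $\beta\in\Ops$ and $n\ge3$. We use three agents and add dummies. The absorbing states are the literals, which we identify with the integers modulo $|L|$.

Agent 1 chooses a clause or, at $t$ only, a special symbol $\star$. Agent 2 chooses a set $Z\subseteq L$ that is a singleton, a complementary pair, or $L$. These choices determine a set $W$:
\[
W=\begin{cases}
Z&\text{if agent 1 chooses a clause $C$ and $Z=\{l\}$ with $l\in C$,}\\
Z&\text{if agent 1 chooses $\star$ and $Z$ is a complementary pair,}\\
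L&\text{otherwise.}
\end{cases}
\]
In addition, each of the three agents names an element of $L$. The outcome is the sum of the three elements if this lies in $W$, and the least element of $W$ otherwise.

A joint action of $\{1,2\}$ has outcome set $W$, and every singleton occurs as such a set at both states. Every joint action of $\{1,3\}$ has outcome set $L$, as agent 2 may choose $Z=L$. The same holds for $\{2,3\}$, as for every $Z$ some clause $\{v,\neg v\}$ gives $W=L$. Hence every action of a coalition not including $\{1,2\}$ has outcome set $L$.

We evaluate $\lambda^c_{A,B}(X,Y)$ and $\lambda^\beta_{A,B}(X,Y)$ at both states, for $X,Y\subseteq L$. If $\{1,2\}\subseteq A$, each says that $X\cap Y\ne\emptyset$. Otherwise both fail when $X\ne L$ or $Y=\emptyset$, and both hold when $X=Y=L$. So let $\{1,2\}\not\subseteq A$, $X=L$ and $\emptyset\ne Y\ne L$.
\begin{itemize}
\item If $\{1,2\}\not\subseteq A\cup B$, then $\lambda^c$ fails and $\lambda^\beta$ holds.
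\item If $A\cup B=\{1,2,3\}$, then $\lambda^c$ holds and $\lambda^\beta$ fails.
\item If $A\cup B=\{1,2\}$, then $\lambda^c$ holds. The condition $\lambda^\beta$ fails for $A=\emptyset$, and holds for $A=\{2\}$ by the choice $Z=L$.
\end{itemize}
Only $\lambda^\beta_{1,2}(L,Y)$ remains. The choice of a clause $C$ witnesses it iff $C\subseteq Y$. The choice of $\star$ witnesses it iff $Y$ meets every complementary pair. So it separates $s$ from $t$ exactly when
\begin{equation}\label{eq:wb}
Y=L\setminus T\quad\text{for a satisfying assignment }T.
\end{equation}
This proves the lemma.
\end{proof}

\subsection{The hard cases}

\begin{proof}[Proof of Theorem~\ref{thm:dich} for hard pairs]
In $\M_\Gamma$, give each absorbing state its own atom, and make no atom true at $s$ or $t$. Every set of successors is then definable, so $s\equiv_\Ops t$ iff $\Gamma$ is unsatisfiable. No other two distinct states are equivalent.

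\medskip
\textbf{(Complexity)} This gives coNP-hardness. To see that inequivalence is in NP, start with the partition of the states by atoms. At most $|S|$ times, guess an $\Ops$-condition whose arguments are unions of blocks, evaluate it at all states, and split the blocks accordingly. Accept if the two given states become separated. Each step takes polynomial time. All blocks are definable, so only inequivalent states are separated. If proper splits are guessed for as long as they exist, the final partition is a set-based bisimulation. By Proposition~\ref{prop:inv}, it separates all inequivalent states.

\medskip
\textbf{(Failure of statement 1)} Suppose that $\Theta$ captures $\equiv_\Ops$. For $w\in\{0,1\}^m$ with $m\ge2$, let $\Gamma_w$ have variables $v_i$ indexed modulo $m$. For each $i$, it lists $\{v_i,\neg v_i\}$ and the two clauses expressing $v_i\oplus v_{i+1}=w_i$. Thus $\Gamma_w$ is unsatisfiable iff $w$ has an odd number of ones.

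Let $R$ consist of the identity on states and the pairs $(s,t),(t,s)$. If $\Gamma_w$ is unsatisfiable, then $R$ equals $\equiv_\Ops$ and satisfies $\Theta$ by (b). Otherwise $R$ does not satisfy $\Theta$, by (a).

Name the clauses by their positions in the list. The structure $(\M_{\Gamma_w},R)$ then has size polynomial in $m$, and for fixed $m$ only its transition relation varies with $w$. Whether a given tuple belongs to that relation depends on at most one bit of $w$. Expanding the quantifiers of $\Theta$ into conjunctions and disjunctions therefore yields circuits for parity of constant depth and polynomial size, with unbounded fan-in. No such circuits exist \cite{Ajtai,FSS}.

\medskip
\textbf{(Failure of statement 3)} For $k\ge1$, let $\Gamma_k$ be $\Gamma_w$ for the word $w$ of $3^k$ ones. It says that truth values alternate around an odd cycle, so it is unsatisfiable. Change the valuation of $\M_{\Gamma_k}$ as follows. At an absorbing state belonging to the variable $v_i$, two atoms record the sign of the literal and whether the state is starred. An atom $p_{h,a}$, for $0\le a<3^h$, is true there iff $h\le k$ and $i\equiv a\pmod{3^h}$. No other atoms are true anywhere. By Lemma~\ref{lem:red}, still $s\equiv_\Ops t$.

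Let $\M$ be the ultraproduct of these models by a non-principal ultrafilter on the positive integers. The language is countable, so $\M$ is $\omega$-saturated \cite[Theorem 6.1.1]{CK}. By \L o\'s's theorem, it is a game model in which $s\equiv_\Ops t$. The descriptions of entries and outcome sets in Lemma~\ref{lem:red} also carry over. They now refer to an infinite set of variables with a successor function, and to clauses saying that each variable differs in value from its successor.

The atoms $p_{h,a}$ assign to each variable $v$ a $3$-adic integer $\rho(v)$, and its successor receives $\rho(v)+1$. The additive group of $3$-adic integers is torsion-free. Choosing a point in each coset of $\mathbb Z$, we obtain a subset $J$ such that $z\in J$ iff $z+1\notin J$. Making $v$ true iff $\rho(v)\in J$ gives a satisfying assignment $T$.

As in Lemma~\ref{lem:red}, the sets in \eqref{eq:wa}, respectively $X=L$ and the set in \eqref{eq:wb}, give an $\Ops$-condition separating $s$ from $t$. Membership in $X$ and $Y$ depends only on atoms, so $R[X]\subseteq X$ and $R[Y]\subseteq Y$ whenever $R$ respects atoms. Hence no set-based $\Ops$-bisimulation relates $s$ and $t$.
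\end{proof}

\section{Fixed points and monadic second-order logic}\label{sec:mso}

We finally show that Theorem~\ref{thm:vb} for \CSR\ has no analogue for MSO and the $\mu$-calculus. This does not depend on the choice of monotone modalities, so we allow all of them.

\begin{definition}
A $k$-ary \textbf{modality} is a class $\delta$ of games over $\{0,1\}^k$ such that:
\begin{enumerate}
\item[(i)] $\delta$ is closed under replacing entries of a game by coordinatewise larger ones;
\item[(ii)] games satisfying the same basic conditions are both in $\delta$ or both outside it.
\end{enumerate}
The formula $\delta(\phi_1,\dots,\phi_k)$ holds at $s$ if the game at $s$ belongs to $\delta$ once each outcome is replaced by its vector of truth values for $\phi_1,\dots,\phi_k$. The logic $\mu\CSR$ is built from $\top,\bot$, atoms, negated atoms and variables, using $\wedge$, $\vee$, all modalities, and least and greatest fixed points $\mu x$, $\nu x$.
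\end{definition}

The basic conditions and their duals are modalities. So $\mu\CSR$ includes, in negation normal form, the usual fixed-point extension of \CSR.

\begin{theorem}\label{thm:mso}
Let $n\ge2$. There is an MSO formula, with set quantifiers over states only, that is invariant under set-based $\Ops$-bisimulations for every $\Ops$, but is not equivalent to any closed $\mu\CSR$-formula, even over finite models.
\end{theorem}

\subsection{An invariant property}

Fix atoms $p,q$. For $h=1,2$, let $N_h(u)$ be the union of the outcome sets of those actions of agent $h$ at $u$ that guarantee $p$. Let $\sim$ be the largest set-based $\Ops$-bisimulation. We need two facts.
\begin{enumerate}
\item[(F1)] If $N_1(u)$ and $N_2(u)$ are non-empty, they intersect. Indeed, actions of the two agents can be played together.
\item[(F2)] If $u\sim u'$, each member of $N_h(u)$ is $\sim$-related to a member of $N_h(u')$. Indeed, each of $\lambda^c_{h,\Agt\setminus\{h\}}$, $\lambda^\alpha_{h,\emptyset}$ and $\lambda^\beta_{h,\emptyset}$, applied to $(\ext p,Y)$, says that $N_h$ meets $Y$.
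\end{enumerate}
Let $W(s)$ be the least set containing $s$ and closed under $N_1$ and $N_2$. Call $s$ \textbf{good} if the following conditions hold. Both are expressible in MSO.
\begin{enumerate}
\item[(G1)] There is no infinite sequence $u_0,u_1,\dots$ in $W(s)$ with $u_{k+1}\in N_1(u_k)\cap\ext q$ for all $k$.
\item[(G2)] There is $Z\subseteq W(s)$ with $s\in Z$ such that, for every $u\in W(s)$:
\begin{enumerate}
\item[(a)] each $y\in N_2(u)\cap\ext q$ belongs to $Z$ iff $u$ does not;
\item[(b)] if $u\in Z$, then $N_1(u)$ and $N_2(u)$ are non-empty, $N_1(u)\setminus\ext q$ is disjoint from $Z$, and $N_2(u)\setminus\ext q$ is included in $Z$.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:good}
If $s$ is good and $s\sim s'$, then $s'$ is good.
\end{lemma}

\begin{proof}
Fix $Z$ as in (G2). Call $u\in W(s)$ \emph{split} if its $\sim$-class contains some $v\in Z$ and some $v'\in W(s)\setminus Z$. Suppose that $u$ is split. By (b) and (F1) there is $z\in N_1(v)\cap N_2(v)$. By (b), $z$ satisfies $q$, and then $z\notin Z$ by (a). By (F2), some $z'\in N_2(v')$ has $z'\sim z$, and $z'\in Z$ by (a). By (F2) again, some $z''\in N_1(u)$ has $z''\sim z$. So $N_1(u)\cap\ext q$ contains a split state. Iterating contradicts (G1). Hence no state is split.

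By (F2), every member of $W(s')$ is $\sim$-related to a member of $W(s)$, and a sequence violating (G1) for $s'$ would give one for $s$. Let $Z'$ consist of the members of $W(s')$ related to a member of $Z$. As no state is split, related states $u\in W(s)$ and $u'\in W(s')$ satisfy $u\in Z$ iff $u'\in Z'$. So (a) and (b) transfer to $Z'$ by (F2).
\end{proof}

\subsection{Undefinability}

We use two agents and add dummies. A \textbf{hook} of type $(P,Q,e)$ is a finite game
\[
\begin{pmatrix}z&x_1&\cdots&x_a\\y_1&e&\cdots&e\\\vdots&\vdots&&\vdots\\y_b&e&\cdots&e\end{pmatrix}
\]
where $\{x_1,\dots,x_a\}=P$, $\{y_1,\dots,y_b\}=Q$ and $z\in P\cap Q$. Repetitions are allowed. For sets of vectors, write $P\sqsubseteq P'$ if each member of $P$ lies below a member of $P'$, and each member of $P'$ lies above a member of $P$.

\begin{lemma}\label{lem:hook}
Let $P\sqsubseteq P'$, $Q\sqsubseteq Q'$ and $e\le e'$. If a modality $\delta$ contains a hook of type $(P,Q,e)$, then it contains every hook of type $(P',Q',e')$.
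\end{lemma}

\begin{proof}
First, hooks of the same type satisfy the same basic conditions. The type determines the outcome sets of rows and columns, and hence $E_1$ and $E_2$. Moreover, $D_1(X,Y)$ holds iff
\[
P\subseteq X\cap Y,\qquad\text{or}\qquad e\in X\cap Y\text{ and }Q\cap X\cap Y\ne\emptyset.
\]
Indeed, in either case some row lies in $X\cap Y$ and witnesses all columns. Conversely, suppose that $D_1(X,Y)$ holds and $P\not\subseteq X\cap Y$. Then some column other than the first needs a witness below the top row, so $e\in X\cap Y$. The witnessing entry of the first column lies in $Q\cap X\cap Y$. The case of $D_2$ is symmetric, and Lemma~\ref{lem:two} applies.

So membership of a hook in $\delta$ depends only on its type. Start with a hook of type $(P,Q,e)$. By repeating rows and columns and then raising entries, obtain one of type $(P\cup P',Q\cup Q',e')$. Replace its corner by an element of $P'\cap Q'$, which does not change the type. Raise entries again to obtain a hook of type $(P',Q',e')$. Each step preserves membership in $\delta$.
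\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mso}]
By Lemma~\ref{lem:good}, it remains to show that no closed $\mu\CSR$-formula $\phi$ defines goodness over finite models. Assume that $\phi$ binds each variable once and has $d$ subformulae.

Consider a model with an absorbing state $e$ and states $v_j^+,v_j^-,w_j^+,w_j^-$ for $0\le j\le2^d$. The atom $p$ holds everywhere except at $e$, the atom $q$ holds exactly at the states marked $+$, and all other atoms are false. Each $u\ne e$ carries a hook of type $(P,Q,e)$ according to this table.
\[
\begin{array}{c|c|c|c}
u&P&Q&\text{corner}\\\hline
v_j^\pm&\{w_j^-\}\cup\{w_i^+:i\le j\}&\{v_j^-,w_j^+\}&w_j^+\\
w_j^\pm&\{w_j^-\}\cup\{w_i^+:i<j\}&\{w_j^-,v_j^+\}&w_j^-
\end{array}
\]
Only the first row and the first column guarantee $p$, so $N_1(u)=P$ and $N_2(u)=Q$. Each $v_j^+$ is good: in (G1) the indices decrease after the first step, and the $v$-states in $W(v_j^+)$ form a set $Z$ as in (G2). No $w_j^+$ is good, since (b) would put $w_j^-$ both inside and outside $Z$. We find $j$ such that $\phi$ holds at $w_j^+$ if it holds at $v_j^+$.

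Working from the outside in, give each variable $x$ the truth set $U_x$ of the subformula that binds it. Let $U_\psi$ be the resulting truth set of each subformula $\psi$. If $\psi$ is $\mu x.\theta$ or $\nu x.\theta$, then $U_\psi=U_x=U_\theta$. By the pigeonhole principle, there are $i<j$ such that $w_i^+$ and $w_j^+$ belong to the same sets $U_\psi$. Let $f$ swap $v_j^+$ with $w_j^+$ and $v_j^-$ with $w_j^-$, and fix all other states.

Let $\psi$ be a subformula, and let $g,g'$ be assignments such that $g(x)\subseteq U_x$ and $U_x\cup f[g(x)]\subseteq g'(x)$ for all free variables $x$ of $\psi$. By monotonicity,
\begin{equation}\label{eq:sandwich}
\ext\psi_g\subseteq U_\psi\subseteq\ext\psi_{g'}.
\end{equation}
We prove by induction on $\psi$ that $f[\ext\psi_g]\subseteq\ext\psi_{g'}$. For $\psi=\phi$ this completes the proof. Constants, literals, variables, $\wedge$ and $\vee$ are immediate.

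\textbf{(Case of a modality)} By \eqref{eq:sandwich}, only the four swapped states need checking. Let $m(y)$ and $m'(y)$ be the vectors of truth values of the arguments at $y$, under $g$ and $g'$ respectively. Call $y,y'$ \emph{linked} if $y'=y$, or $y'=f(y)$, or $\{y,y'\}=\{w_i^+,w_j^+\}$. Linked states satisfy $m(y)\le m'(y')$, by \eqref{eq:sandwich}, the induction hypothesis and the choice of $i,j$. The table gives
\[
N_1(v_j^\pm)=N_1(w_j^\pm)\cup\{w_j^+\},\qquad w_i^+\in N_1(w_j^\pm),\qquad N_2(w_j^\pm)=f[N_2(v_j^\pm)].
\]
So, for a swapped state $u$, each member of $N_h(u)$ is linked to a member of $N_h(f(u))$, and conversely. Hence $m[N_h(u)]\sqsubseteq m'[N_h(f(u))]$ for $h=1,2$. Also $m(e)\le m'(e)$, and Lemma~\ref{lem:hook} applies.

\textbf{(Case $\psi=\nu x.\theta$)} Extend $g$ by $x\mapsto X=\ext\psi_g$, and $g'$ by $x\mapsto X'=U_x\cup f[X]$. Under the first assignment $\theta$ has truth set $X$. Under the second, its truth set includes $f[X]$ by induction and $U_x$ by \eqref{eq:sandwich}. So $X'$ is a post-fixed point, and $f[X]\subseteq X'\subseteq\ext\psi_{g'}$.

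\textbf{(Case $\psi=\mu x.\theta$)} Extend $g'$ by $x\mapsto X'=\ext\psi_{g'}$, and $g$ by $x\mapsto X=U_x\cap f[X']$. Let $Y$ be the truth set of $\theta$ under the extension of $g$. Then $f[Y]\subseteq X'$ by induction, and $Y\subseteq U_x$ by \eqref{eq:sandwich}. So $Y\subseteq X$, which makes $X$ a pre-fixed point. Hence $f[\ext\psi_g]\subseteq f[X]\subseteq X'$.
\end{proof}

\section{Concluding remarks: further questions}\label{sec:end}

The language and the bisimulations of \cite{GJ} do not match each other, but each has an exact counterpart within first-order logic. For full \CSR\ with at least two agents, no first-order change to the bisimulation conditions removes the mismatch. We have not addressed the following questions.
\begin{enumerate}
\item Does the fixed-point extension of $\CSR^+_\Ops$ express every MSO property invariant under nested $\Ops$-bisimulations? Theorem~\ref{thm:mso} does not cover that logic.
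\item How hard is the equivalence problem when the number of agents is part of the input and outcome functions are given by circuits?
\item Which bisimulations fit the long-term conditional operators, with temporal goals, envisaged in \cite{GJ}?
\end{enumerate}

\end{document}
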